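\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym,a4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newenvironment{pf}[1][Proof]{\par\addvspace{\topsep}\noindent{\bf #1.}\ }{\ $\Box$\par\addvspace{\topsep}}

\newcommand{\bK}{\mathbf{K}}
\newcommand{\Kp}{\mathbf{K}^+}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tto}{\twoheadrightarrow}
\newcommand{\del}{\Rightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\push}{\mathsf{push}\,}
\newcommand{\pop}{\mathsf{pop}\,}
\newcommand{\blank}{{\sqcup}}
\newcommand{\lsep}{{\triangleleft}}
\newcommand{\rsep}{{\triangleright}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{A strictly positive logic of one rewriting rule\\ with no decidable modal companion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
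The strictly positive logic of the word rewriting rule $aabaabaabaaaba\mapsto a$ is decidable in polynomial time and has modal companions. We prove that all these companions are undecidable. In particular, a single implication between two strings of diamonds can axiomatize an undecidable bimodal logic. Every companion of our logic computes a complete consistent extension of Peano arithmetic, and this lower bound is the best possible for a decidable strictly positive logic that has companions. None of its maximal companions is recursively axiomatizable.
\end{abstract}

Beklemishev~\cite{Bek} associates with a word rewriting system $R$ a strictly positive logic $L_R$, in which letters become diamonds and rules become axioms. He proves that $L_R$ is conservative over $R$, so an undecidable system yields an undecidable logic. The same holds for the modal logic with these axioms, as was known from the work of Shehtman and Chagrov~\cite{Sheh,ChSh}. By a theorem of Matiyasevich and S\'enizergues~\cite{MS}, three rules suffice for this argument. It cannot be applied to one rule. Along a one-rule derivation the length of a word changes monotonically, so derivability is decidable.

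We show that, for modal logics, one rule nevertheless suffices. The bimodal logic axiomatized over $\bK$ by
$$\Diamond_a^2\Diamond_b\,\Diamond_a^2\Diamond_b\,\Diamond_a^2\Diamond_b\,\Diamond_a^3\Diamond_b\,\Diamond_a\,p\;\to\;\Diamond_a\,p$$
is undecidable, although its strictly positive fragment is decidable in polynomial time. Moreover, \emph{every} normal modal logic with the same strictly positive fragment is undecidable. This bears on Problem~3 of~\cite{Bek}, which points to the lack of specific examples of maximal modal companions. Our logic has maximal companions, but none of them has a recursive axiomatization.

The main step is combinatorial. The left-hand side of our rule overlaps itself, so a word can be reduced in essentially different ways. We control this ambiguity well enough to simulate an arbitrary even linear grammar.

\section{The logic of one rewriting rule}

Let $\Sigma=\{a,b\}$. \emph{Strictly positive formulas} are built from variables and $\top$ by $\land$ and the diamonds $a,b$. The calculus $\Kp$ derives sequents $A\vdash B$ between such formulas. Its postulates say that $\vdash$ is a preorder with greatest element $\top$ and meet $\land$, and that the diamonds are monotone. A word $X\in\Sigma^*$ in front of a formula is read as a string of diamonds. In the full modal language, $[X]\phi$ abbreviates $\neg X\neg\phi$.

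A normal modal logic $L$ is a \emph{modal companion} of a strictly positive logic $P$ if, for all strictly positive $A$ and $B$, we have $L\vdash A\to B$ exactly when $A\vdash_P B$.

Throughout the paper $R$ is the system with the single rule
$$W\mapsto a,\qquad\text{where } W=aabaabaabaaaba.$$
We write $X\tto Y$ if $Y$ is obtained from $X$ by zero or more replacements of a factor $W$ by $a$. The logic $L_R$ extends $\Kp$ by the schema $WA\vdash aA$, and $\cM(L_R)$ is the least normal modal logic containing $Wp\to ap$. Every companion of $L_R$ contains $\cM(L_R)$.

In a Kripke frame, $x\xrightarrow{X}y$ means that there is a path labelled $X$ from $x$ to $y$. An \emph{$R$-frame} is one where $x\xrightarrow{W}y$ implies $x\xrightarrow{a}y$. In such a frame, $x\xrightarrow{X}y$ and $X\tto Y$ imply $x\xrightarrow{Y}y$. By Sahlqvist's theorem, $\cM(L_R)$ is the logic of all $R$-frames.

\begin{theorem}\label{main}
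\begin{enumerate}
\item[\rm(i)] $L_R$ is decidable in polynomial time, and $\cM(L_R)$ is its modal companion.
\item[\rm(ii)] For any disjoint r.e.\ sets $I_0,I_1\subseteq\omega$ there is a computable sequence of modal formulas $\phi_n$ such that, for every modal companion $L$ of $L_R$,
$$L\vdash\neg\phi_n\ \text{ if } n\in I_0,\qquad L\nvdash\neg\phi_n\ \text{ if } n\in I_1.$$
\end{enumerate}
Consequently, every modal companion of $L_R$ is undecidable.
\end{theorem}

The last claim follows from (ii) by taking $I_0$ and $I_1$ recursively inseparable. Part (ii) is proved in Sections~\ref{stacks}--\ref{comp}. Part (i) is an instance of known results on rules whose right-hand side is a letter~\cite{BBL,Sof,KKTWZ}. We include the short argument.

\begin{pf}[Proof of (i)]
Given $A$, take its subformulas as the worlds of a model. A variable is true at $C$ if it is a conjunct of $C$. For $s\in\Sigma$ put $C\xrightarrow{s}D$ if $sD$ is a conjunct of $C$. Then add the $a$-edges required by $W$-paths until an $R$-frame is obtained. This takes polynomial time, and every subformula $C$ is true at the world $C$.

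At each stage $C\xrightarrow{s}D$ implies $C\vdash_{L_R}sD$. Hence, by induction on a strictly positive $B$, if $B$ is true at $C$ then $C\vdash_{L_R}B$. So each of the following statements implies the next, and the last implies the first: $A\vdash_{L_R}B$; \ $\cM(L_R)\vdash A\to B$; \ $B$ is true at $A$.
\end{pf}

\section{Stack programs and the deletion of one word}\label{stacks}

In this section we work over an auxiliary alphabet $\{0,1\}$. Put
$$c=01,\qquad U=ccc0c=010101001.$$
We write $X\del Y$ if $Y$ is obtained from $X$ by zero or more successive deletions of a factor $U$. A word $X$ is \emph{erasable} if $X\del\eps$. The \emph{weight} $\|X\|$ is additive, with $\|0\|=-4$ and $\|1\|=5$. Thus $\|c\|=1$ and $\|U\|=0$, and deletions preserve weight.

Let $\Gamma$ be a finite alphabet. A \emph{program} is a finite sequence of instructions acting on a word $x\in\Gamma^*$. There are three kinds of instructions.
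\begin{itemize}
\item $\push g$ replaces $x$ by $xg$, where $g\in\Gamma$.
\item $\pop g$ replaces $yg$ by $y$. It fails if $x$ does not end with $g$.
\item $\langle w\rangle$ replaces $x$ by any $y$ such that $y=xw^k$ or $x=yw^k$ for some $k\geq0$. Here $w\in\Gamma^+$ is a word whose last letter occurs in it only once.
\end{itemize}
We shall code these instructions by words $\alpha(g)$, $\beta(g)$ and $\gamma(w)$, respectively. The code of a program is the concatenation of the codes of its instructions. For $x=g_1\dots g_k$ put $\alpha(x)=\alpha(g_1)\dots\alpha(g_k)$ and $\beta(x)=\beta(g_k)\dots\beta(g_1)$.

\begin{theorem}\label{prog}
The codes can be chosen in $\{0,1\}^*$ so that every $\alpha(g)$ ends with $0$ and the following hold.
\begin{enumerate}
\item[\rm(i)] $\alpha(g)\beta(g)\del\eps$, \ $\gamma(w)\del\eps$, \ $\gamma(w)\del\alpha(w)$ and $\gamma(w)\del\beta(w)$.
\item[\rm(ii)] If the code of a program is erasable, then the program can transform $\eps$ into $\eps$.
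\end{enumerate}
\end{theorem}

The proof occupies the rest of the section. The first lemma provides words that can be reduced in several prescribed ways.

\begin{lemma}\label{anc}
If $X_1,\dots,X_k$ have weight $0$, then there is a word $C$ such that $C\del X_j$ for all $j$.
\end{lemma}

\begin{pf}
Consider the monoid with generators $0,1$ and the relation $U=\eps$. Since $c$ is both a prefix and a suffix of $U$, it is invertible. Hence the generator $0$ equals $c^{-4}$, the generator $1$ equals $c^5$, and every word $X$ equals $c^{\|X\|}$. So the words $X_j$ are connected by insertions and deletions of $U$.

If two different words result from the same word by one insertion each, then performing both insertions gives a word obtainable from either of them in one step. Thus insertion has the diamond property and hence the Church--Rosser property. It follows that some $C$ is obtainable from every $X_j$ by insertions alone.
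\end{pf}

Assign distinct even numbers $i(g)\geq2$ to the letters $g\in\Gamma$. For $n\geq 1$ and $i=i(g)$ put
$$T_n=1c\,(c0c)^n,\qquad \alpha(g)=0^i\,c^{4i+8}\,00,\qquad \beta(g)=T_{2i+3}\,T_1^{\,i}.$$
We have $0T_1=U$ and
$$c^{4i+8}\,00\,T_{2i+3}=c^{4i+5}\,U\,c\,(c0c)^{2i+3}\del c^{4i+6}(c0c)^{2i+3}\del\eps.$$
Hence $\alpha(g)\beta(g)\del\eps$. As $\|\alpha(g)\|=0$, also $\|\beta(g)\|=0$.

Given $w$, use Lemma~\ref{anc} to choose $C$ reducing to each of $\eps$, $\alpha(w)$ and $\beta(w)$. We know nothing about the other reductions of $C$. To filter them out, we enclose $C$ between two long periodic words:
$$\gamma(w)=\alpha(w)^K\,C\,\beta(w)^K,\qquad\text{where } \ell=|C|,\quad N=|C\beta(w)^{\ell+2}|,\quad K=8N+1.$$
Now (i) is clear.

For (ii) we use a nondeterministic automaton whose state, the \emph{stack}, is a word over $\{0,1\}$ without a factor $11$. The automaton can always read $0$, and it can read $1$ only if the stack ends with $0$. It appends the letter read to the stack. If the stack then ends with $U$, it may delete this suffix at once, or leave it in place.

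From any stack the automaton can read $U$ and return to the same stack. By induction on the number of deletions, \emph{every erasable word has a run from the empty stack to the empty stack}. We examine all runs on the codes of instructions.

\begin{lemma}\label{T}
Suppose that a run on $T_n$ leads from $X$ to a stack $Y$ ending with $0$. Then $X=YZ$, where $\|Z\|=2n-6$ and either $Z=0$ or $Z$ begins with $01$.

Suppose further that $X$ ends with $00c^k0^r$, where $k\geq16$ and $r\geq1$. If $n=1$, then $r\geq2$ and $Z=0$. If $n>1$, then $r\leq2$ and $Z=c^k0^r$.
\end{lemma}

The assumption on $Y$ holds whenever the run goes on to read another word $T_m$, since $T_m$ begins with $1$.

\begin{pf}
The word $T_n$ has no factor $ccc$ and hence no factor $U$. So every deletion removes all the letters read since the previous deletion, or since the start of the run, and leaves a proper prefix of $X$. Since $T_n$ ends with $1$ and $Y$ does not, the last step is a deletion. Thus $X=YZ$ with $Z$ nonempty, the run never touches $Y$, and $ZT_n$ is erasable. In particular, $\|Z\|=-\|T_n\|=2n-6$.

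Being erasable, $ZT_n$ begins with $0$. It has no factor $11$, because $X$ must end with $0$. So it factors uniquely into the blocks $0$ and $c$. In such a word, deleting $U$ amounts to deleting five consecutive blocks $c,c,c,0,c$. Hence a block $0$ can disappear only when it has a block $c$ on each side. An initial block $0$, or two adjacent blocks $0$, would never disappear. It follows that $Z$ neither begins with $00$ nor contains $000$. This proves the first claim.

Let $X$ end with $00c^k0^r$, and recall that $Z$ is preceded by $0$. If $Z=0$, this gives $r\geq2$. Otherwise $Z$ begins with an occurrence of $c$ preceded by $0$. As $00c$ contains $000$, this is the first $c$ of the displayed power. Then $Z=c^k0^r$ and $r\leq2$. The weight of $Z$ is $-4$ in the first case and positive in the second, so the first case occurs exactly when $n=1$.
\end{pf}

The automaton may fail to delete $U$ at the very end of $\beta(g)$. To record this, we add a letter $\bot\notin\Gamma$ and put $\alpha(\bot)=U$. The instructions act on words over $\Gamma\cup\{\bot\}$ as before. None of them can remove $\bot$.

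\begin{lemma}\label{instr}
Let $x\in(\Gamma\cup\{\bot\})^*$. Every run from $\alpha(x)$ on the code of an instruction ends in $\alpha(y)$ or $\alpha(y\bot)$, where $y$ is a possible result of applying the instruction to $x$.
\end{lemma}

\begin{pf}
\emph{The instruction $\push g$.} The word $\alpha(g)$ begins with $000$ and does not contain $1001$. The word $U$ ends with $1001$ and does not contain $000$. So no occurrence of $U$ ends inside $\alpha(g)$, and the run ends in $\alpha(xg)$.

\medskip
\emph{The instruction $\pop g$.} Since $\beta(g)$ begins with $1$, the stack ends with $0$. Thus $x=yh$ for some $h\in\Gamma$. By Lemma~\ref{T}, reading $T_{2i(g)+3}$ removes the suffix $c^{4i(h)+8}00$. Comparing weights we get $4i(h)=4i(g)$. So $h=g$, and the stack is now $\alpha(y)0^{i(g)}$.

Consider reading $T_1=10101001$ from a stack $Y0$, where $Y=\alpha(y)0^j$ and $j\geq0$. A deletion at the first $1$ would require $Y$ to end with $1010$. This is impossible, as $\alpha(y)$ is empty or ends with $00$ or $001$. At the second and third $1$ the stack ends with $101$, so no deletion occurs there either. The result is therefore $Y$ or $YU$, and from $YU$ no further $T_1$ can be read. Hence the run on $\beta(g)$ ends in $\alpha(y)$ or $\alpha(y\bot)$.

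\medskip
\emph{The instruction $\langle w\rangle$.} Let $e$ be the last letter of $w$. After $\alpha(w)^K$ the stack is $\alpha(xw^K)$. The next $N$ steps delete at most $8N$ of its letters. So the prefix $\alpha(xw)$ is untouched while $C\beta(w)^{\ell+2}$ is read.

After $C$, the stack is a prefix of $\alpha(xw^K)$ followed by at most $\ell$ letters. Since $K>\ell+2$, Lemma~\ref{T} applies to every factor $T_n$ of $\beta(w)^{\ell+2}$, and each of them replaces the stack by a proper prefix. So after $C\beta(w)^\ell$ the stack is a prefix of $\alpha(xw^K)$.

Next the automaton reads $\beta(e)=T_{2i(e)+3}T_1^{\,i(e)}$, followed by some $T_n$ with $n>1$. The factor $T_{2i(e)+3}$ removes a suffix of positive weight, which therefore begins with $01$ and is preceded by $0$. In $\alpha(w^K)$, such an occurrence of $01$ is the first $c$ of one of the words $\alpha(g)$. Thus the stack becomes
$$\alpha(xv)\,0^{i(g)},\qquad\text{where $v\neq\eps$ and $vg$ is a prefix of $w^K$.}$$
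It ends with $00c^k0^{i(g)+2}$ for some $k\geq16$. By Lemma~\ref{T}, each $T_1$ removes one $0$, and $r=i(g)+2-i(e)\geq1$ final zeros remain. The following $T_n$ forces $r\leq2$. As $r$ is even, we have $r=2$ and $g=e$.

So the stack after this $\beta(e)$ is $\alpha(xv)$. Since $e$ occurs in $w$ only at the end, $ve=w^j$ for some $j$. The stack is thus the code of the word obtained by popping $e$ from $xw^j$. The rest of $\gamma(w)$ is the code of a sequence of pops, to which the previous case applies. Only the last of them can leave $\bot$, since a pop fails on a word ending with $\bot$. Hence the run ends in $\alpha(y)$ or $\alpha(y\bot)$, where $yw^{K-\ell}=xw^j$. This $y$ is a possible result of $\langle w\rangle$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{prog}(ii)]
Take a run on the code of the program from the empty stack to the empty stack, and apply Lemma~\ref{instr} to the instructions in turn. A letter $\bot$, once added, would stay until the end. So none is added, and we obtain an execution of the program leading from $\eps$ to $\eps$.
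\end{pf}

\section{Even linear grammars}

An \emph{even linear grammar} over a finite alphabet $\Delta$ (cf.~\cite{AP}) has finitely many productions of the forms
$$M\to s,\qquad M\to st,\qquad M\to sNt,$$
where $M,N$ are nonterminals and $s,t\in\Delta$. We show that $R$ simulates every such grammar, with one coding of the letters serving all the nonterminals.

\begin{theorem}\label{gram}
For every even linear grammar over $\Delta$ there are a morphism $w\mapsto\overline w$ from $\Delta^+$ to $\Sigma^+$ and words $E_M\in\Sigma^+$ such that, for all nonterminals $M$ and all $w\in\Delta^+$,
$$\overline w\tto E_M\iff M\text{ generates }w.$$
\end{theorem}

We first describe the grammar in terms of a stack. Let $\Theta$ consist of the letters of $\Delta$, the nonterminals, and a new copy $N'$ of each nonterminal $N$. A letter $s\in\Delta$ has the following \emph{moves}, which act at the right end of a word over $\Theta$:
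\begin{itemize}
\item append $M$, $Mt$ or $MtN'$, if the grammar has the production $M\to s$, $M\to st$ or $M\to sNt$, respectively;
\item remove the suffix $s$, or remove a suffix $sN'N$, where $N$ is any nonterminal.
\end{itemize}
A \emph{play} on $s_1\dots s_k$ starts with the empty word and makes one move of each $s_j$ in turn.

\begin{lemma}\label{play}
$M$ generates $w$ iff some play on $w$ ends with the word $M$. In this case the play can be chosen so that the word is nonempty after every move.
\end{lemma}

\begin{pf}
(only if) Induction on the derivation. For $M\to sNt$, append $MtN'$, follow the play that appends $N$, and remove $tN'N$. For $M\to st$, append $Mt$ and remove $t$. For $M\to s$, append $M$.

(if) At each stage of a play, the current word is a product of pieces, and the input read so far is a product of corresponding factors. A piece $M$ corresponds to a word generated by $M$. A piece $Mt$ or $MtN'$ corresponds to a letter $s$ for which $M\to st$ or $M\to sNt$, respectively, is a production. Appending moves preserve this description. A removing move of $t$ turns a final piece $Mt$, or two final pieces $MtN'$ and $N$, into the piece $M$, and so it preserves the description too. At the end there is just the piece $M$.
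\end{pf}

The next lemma lets us make exactly one choice by means of the instructions $\langle w\rangle$.

\begin{lemma}\label{choice}
Suppose that the letter $e$ does not occur in $y,u_1,\dots,u_r$, and that no $u_j$ is a suffix of another. Let $z$ be obtained from $ye$ by instructions of the form $\langle u_je\rangle$. If $z$ does not end with $e$, then $y=zu_j$ for some $j$.
\end{lemma}

\begin{pf}
Consider the words $yev$, and the words $y'v$ with $y=y'u_j$ for some $j$, where $v$ ranges over $\{u_1e,\dots,u_re\}^*$. This set is closed under appending any $u_je$. It is also closed under removing a suffix $u_je$. Indeed, if $v\neq\eps$, that suffix must be the last factor of $v$. If $v=\eps$, the word is $ye$ and the result is one of the words $y'$. The only words in the set that do not end with $e$ are the words $y'$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{gram}]
Let $\Gamma$ consist of $\Theta$, a new letter $\mu$ for each move, and three more letters $\sharp,d,e$. Write $u_\mu$ for the word appended by $\mu$ and $v_\mu$ for the word removed by it; one of the two is empty. Let $x^\sharp$ be the result of inserting $\sharp$ after every letter of $x$. With $s\in\Delta$ we associate the program
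$$\prod_\mu\big\langle(u_\mu\mu)^\sharp d\big\rangle;\ \ \pop d;\ \ \push e;\ \ \prod_\mu\big\langle(v_\mu\mu)^\sharp e\big\rangle;\ \ \pop\sharp;\ \ \push\sharp,$$
where $\mu$ runs through the moves of $s$ in some order. Let $h(s)$ be its code, and extend $h$ to a morphism. We claim that
\begin{equation}\label{claim}
h(w)\del\alpha(M\sharp)\iff M\text{ generates }w,
\end{equation}
and that, when this holds, the deletions can be chosen to leave the last letter of $h(w)$ untouched.

$(\Leftarrow)$ Let $\mu$ be a move of $s$. In $h(s)$, reduce the two words $\gamma(\cdot)$ belonging to $\mu$ to $\alpha((u_\mu\mu)^\sharp d)$ and $\beta((v_\mu\mu)^\sharp e)$, and erase the other words $\gamma(\cdot)$. After cancelling the codes of $d$, $e$ and $\mu\sharp$ we obtain
$$h(s)\del\alpha(u_\mu^\sharp)\,\beta(v_\mu^\sharp)\,\beta(\sharp)\,\alpha(\sharp).$$
So if $\mu$ transforms $x$ into a nonempty word $y$, then $\alpha(x^\sharp)h(s)\del\alpha(y^\sharp)$, with the final $\alpha(\sharp)$ untouched. It remains to follow the play given by Lemma~\ref{play}.

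$(\Rightarrow)$ Let $w=s_1\dots s_k$. The word $h(w)\beta(M\sharp)$ is erasable. By Theorem~\ref{prog}, the programs of $s_1,\dots,s_k$ have an execution through words $z_0=\eps,z_1,\dots,z_k=M\sharp$. Every $z_j$ with $j>0$ ends with $\sharp$. Let $y_j$ be the word between $\pop d$ and $\push e$ in the $j$-th program.

If $z_{j-1}$ does not contain $e$, then neither does $y_j$. Lemma~\ref{choice} then gives
$$y_j=z_j(v_\nu\nu)^\sharp$$
for a move $\nu$ of $s_j$, and so $z_j$ does not contain $e$. By induction this holds for all $j$.

Now argue backwards from $z_k$. If $z_j$ does not contain $d$, then neither does $y_j$. The instructions $\langle\cdot\rangle$ are reversible, so $z_{j-1}$ can be obtained from $y_jd$ by the instructions $\langle(u_\mu\mu)^\sharp d\rangle$. Lemma~\ref{choice} gives
$$y_j=z_{j-1}(u_\mu\mu)^\sharp$$
for a move $\mu$ of $s_j$, and so $z_{j-1}$ does not contain $d$. By downward induction this also holds for all $j$.

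Comparing the two expressions for $y_j$, we get $\mu=\nu$ and $z_{j-1}u_\mu^\sharp=z_jv_\mu^\sharp$. Thus, with the letters $\sharp$ omitted, $z_0,\dots,z_k$ is a play on $w$ ending with $M$. Lemma~\ref{play} completes the proof of (\ref{claim}).

\medskip
Finally we pass to $R$. Define an injective morphism by $\eta(0)=a$ and $\eta(1)=ab$. Then $W=\eta(U)a$. In a word $\eta(X)$, every letter $a$ begins the image of a letter of $X$. So an occurrence of $W$ comes from an occurrence of $U$ in $X$, and applying the rule deletes that occurrence. Hence $\eta(X)\tto\eta(Y)$ implies $X\del Y$.

Conversely, a deletion of $U$ that leaves the last letter of $X$ untouched is mirrored by an application of the rule, because $\eta(U)$ is then followed by $a$. By (\ref{claim}) we can put $\overline w=\eta(h(w))$ and $E_M=\eta(\alpha(M\sharp))$.
\end{pf}

\section{Modal companions}\label{comp}

Fix disjoint r.e.\ sets $I_0$ and $I_1$. We first express a computation by means of forbidden factors, using the familiar device of reversing every second configuration (cf.~\cite{BB}).

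\begin{lemma}\label{TM}
There are a finite alphabet $\Delta$, with disjoint sets of \emph{accepting} and \emph{rejecting} letters, and a language $\cF\subseteq\Delta^+$ generated by an even linear grammar, with the following property. For each $n$ there is an infinite word $t_1t_2\dots$ over $\Delta$, with a nonempty prefix $t_1\dots t_m$ computable from $n$, such that:
\begin{enumerate}
\item[\rm(a)] no factor $t_k\dots t_j$ with $k\geq2$ belongs to $\cF$;
\item[\rm(b)] if $j\geq m$ and $s\neq t_{j+1}$, then $t_k\dots t_js\in\cF$ for some $k$ with $2\leq k\leq j$;
\item[\rm(c)] the word contains a rejecting letter iff $n\in I_0$, and an accepting letter iff $n\in I_1$; no such letter occurs in $t_1\dots t_m$.
\end{enumerate}
\end{lemma}

\begin{pf}
Take a deterministic one-tape Turing machine that rejects exactly $I_0$ and accepts exactly $I_1$, and whose initial state is not halting. Write its configurations as words in which the state is attached to the scanned symbol. The letters carrying the accepting or the rejecting state are called accepting or rejecting. Let halting configurations repeat forever. The next content of a cell is a function $f$ of the contents of its left neighbour, the cell itself and its right neighbour.

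Let $C_0$ be the initial configuration on input $n$, with two blanks $\blank$ added at each end. Let $C_{r+1}$ be the successor of $C_r$, written on a segment of tape that is one cell longer at each end. Every $C_r$ begins and ends with two blanks. Add two \emph{separators} $\lsep,\rsep$ to the alphabet, and put
$$t_1t_2\ldots=\blank\blank\blank\,\lsep\,C_0\,\rsep\,C_1^{\rm rev}\,\lsep\,C_2\,\rsep\,C_3^{\rm rev}\,\lsep\dots,\qquad t_1\dots t_m=\blank\blank\blank\,\lsep\,C_0\,\rsep.$$
Then (c) holds.

Let $j>m$, let $t_l$ be the last separator before $t_j$, and let $i=j-l$. If the configuration preceding $t_l$ has length $\lambda$, then $i\leq\lambda+3$. Hence $l-i\geq2$. For $i\leq2$ the letter $t_j$ is blank. For $i\geq3$ it is determined by $t_l$ and $xyz=t_{l-i}t_{l-i+1}t_{l-i+2}$ as follows:
\begin{itemize}
\item if $z$ is a separator, then $t_j=z$;
\item otherwise, if $x$ or $y$ is a separator, then $t_j$ is blank;
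\item otherwise $t_j=f(x,y,z)$ if $t_l=\rsep$, and $t_j=f(z,y,x)$ if $t_l=\lsep$.
\end{itemize}

Let $\cF$ consist of all words $u\sigma vs$, where $\sigma$ is a separator, $v$ contains no separator, $|u|=|v|+1$, and the letter $s$ violates this prescription. Here $|u|$ plays the role of $i$, $\sigma$ that of $t_l$, and the first three letters of $u$ that of $xyz$. Then (b) holds. So does (a): the only factors not yet considered are centred at $t_4$, and they have $i\leq2$ and end with a blank.

For a separator $\sigma$, let $M_\sigma$ have the productions $M_\sigma\to\sigma$ and $M_\sigma\to sM_\sigma t$, for all letters $s$ and all non-separators $t$. The language $\cF$ is the union of a finite set of words of lengths $3$ and $5$ and of finitely many languages $uM_\sigma v$ with $|u|=|v|=3$. So it is generated by an even linear grammar.
\end{pf}

The language $\Delta^+$ is also generated by an even linear grammar, namely one having all the productions of the three allowed forms in a single nonterminal. Apply Theorem~\ref{gram} to the disjoint union of the two grammars. We obtain a morphism $w\mapsto\overline w$ and words $S,F\in\Sigma^+$ such that, for all $w\in\Delta^+$,
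\begin{equation}\label{SF}
\overline w\tto S,\qquad\text{and}\qquad \overline w\tto F\iff w\in\cF.
\end{equation}
These data do not depend on $n$.

\begin{pf}[Proof of Theorem~\ref{main}(ii)]
Let $B=S(p\land Fq)$, and let $\phi_n$ be the conjunction of $\neg B$ and the two formulas
\begin{gather}
\overline{t_1}\,(p\land\overline{t_2}\,(p\land\dots\land\overline{t_m}\,p)\dots),\label{init}\\
[S]\Big(p\to\bigvee_{s\text{ not rejecting}}\overline s\,(p\land q)\ \lor\bigvee_{s\text{ accepting}}\overline s\,q\Big).\label{step}
\end{gather}
It is computable from $n$. Let $L$ be a modal companion of $L_R$.

\medskip
\emph{Case $n\in I_0$.} Suppose that $\phi_n$ is true at a world $x_0$ of a model on an $R$-frame. We construct worlds $x_1,x_2,\dots$ satisfying $p$, such that $x_{j-1}\xrightarrow{\overline{t_j}}x_j$ and $t_j$ is not rejecting. The first $m$ of them are provided by (\ref{init}).

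Suppose that $x_1,\dots,x_j$ have been found, where $j\geq m$. By (\ref{SF}) we have $x_0\xrightarrow{S}x_k$ for $1\leq k\leq j$. So (\ref{step}) yields a non-rejecting letter $s$ and a world $x_{j+1}$ satisfying $q$, with $x_j\xrightarrow{\overline s}x_{j+1}$. If $s\neq t_{j+1}$, then (b) and (\ref{SF}) give $x_{k-1}\xrightarrow{F}x_{j+1}$ for some $k$ with $2\leq k\leq j$. This makes $B$ true at $x_0$, which is impossible. Hence $s=t_{j+1}$. By (c) this letter is not accepting, so $x_{j+1}$ comes from the first disjunction in (\ref{step}) and satisfies $p$.

Thus no $t_j$ is rejecting, contrary to (c). Therefore $\neg\phi_n$ belongs to $\cM(L_R)$, and hence to $L$.

\medskip
\emph{Case $n\in I_1$.} Here $L$ need not be Kripke complete, and we can use only its strictly positive fragment. Let $t_N$ be the first accepting letter, so that $N>m$. Define strictly positive formulas
$$A_N=q,\qquad A_j=p\land q\land\overline{t_{j+1}}\,A_{j+1}\quad(1\leq j<N),\qquad A=\overline{t_1}\,A_1.$$

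We first show that $A\nvdash_{L_R}B$. Take as worlds the prefixes of the word $\overline{t_1\dots t_N}$. For $\sigma\in\Sigma$ put $X\xrightarrow{\sigma}XY$ if $Y\tto\sigma$. Then $X\xrightarrow{Z}XY$ implies $Y\tto Z$ for every word $Z$, so this is an $R$-frame. Let $p$ and $q$ be true exactly at the worlds $\overline{t_1\dots t_j}$ with $1\leq j\leq N$. Then $A$ is true at $\eps$. If $B$ were true there, we would have $\overline{t_k\dots t_j}\tto F$ for some $2\leq k\leq j$. By (\ref{SF}) this contradicts (a).

Since $L$ is a companion, it follows that $L\nvdash A\to B$. Now put $D=A_1\lor\dots\lor A_{N-1}$. We claim that
\begin{equation}\label{subst}
\bK\vdash A\land\neg B\to\phi_n[D/p].
\end{equation}
Indeed, $A$ implies the instance of (\ref{init}), because $m<N$. As $D$ implies $p$, the formula $\neg B$ implies $\neg B[D/p]$. Finally, $A_j$ implies $\overline{t_{j+1}}\,(D\land q)$ for $j<N-1$, and $A_{N-1}$ implies $\overline{t_N}\,q$. Since $t_N$ is accepting and no $t_j$ is rejecting, the instance of (\ref{step}) is a theorem of $\bK$ by necessitation.

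If $L\vdash\neg\phi_n$, then substitution and (\ref{subst}) give $L\vdash A\to B$. Hence $L\nvdash\neg\phi_n$.
\end{pf}

Theorem~\ref{main} determines exactly how hard it is to compute a companion. We use the following classical facts (see~\cite[Sections 2.21--2.22]{DH}). For a set $X$, these conditions are equivalent:
\begin{itemize}
\item $X$ computes a complete consistent extension of Peano arithmetic;
\item $X$ computes a set separating $\{n:\{n\}(n)=0\}$ from $\{n:\{n\}(n)=1\}$;
\item $X$ computes a member of every nonempty $\Pi^0_1$ subclass of $2^\omega$.
\end{itemize}

\begin{corollary}\label{PA}
A set computes a modal companion of $L_R$ iff it computes a complete consistent extension of Peano arithmetic. Such a set computes a companion of every decidable strictly positive logic over $\Sigma$ that has one.
\end{corollary}

\begin{pf}
By Theorem~\ref{main}(ii), every companion of $L_R$ computes a separating set as above. Conversely, let $P$ be decidable. A set of modal formulas is a companion of $P$ iff it contains $\bK$, is closed under modus ponens, necessitation and substitution, and agrees with $P$ on strictly positive implications. These conditions define a $\Pi^0_1$ class.
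\end{pf}

By Zorn's lemma, every companion is contained in a maximal one~\cite{Bek}.

\begin{corollary}
No maximal modal companion of $L_R$ is recursively axiomatizable.
\end{corollary}

\begin{pf}
Let $L$ be an r.e.\ maximal companion. By maximality, $\phi\notin L$ iff the least normal extension of $L$ containing $\phi$ proves a strictly positive implication $A\to B$ with $A\nvdash_{L_R}B$. As $L_R$ is decidable, this condition on $\phi$ is r.e. So $L$ is decidable, contrary to Theorem~\ref{main}.
\end{pf}

The number of rules in Theorem~\ref{main} is the least possible, since $\Kp$ has the decidable companion $\bK$. For a single rule whose right-hand side is a letter, so is the size of the alphabet: the logics axiomatized over $\bK$ by $\Diamond^np\to\Diamond p$ have the finite model property and are decidable~\cite{Gab}. We leave two questions open.

\begin{description}
\item[Problem 1.] Is there a one-rule system whose strictly positive logic is itself undecidable?
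\item[Problem 2.] Can one decide, given a word $V$ and a letter $a$, whether the strictly positive logic of the rule $V\mapsto a$ has a decidable modal companion?
\end{description}

The closest predecessors of Theorem~\ref{main} concern grammar logics~\cite{FP}, which are the modal logics of word rewriting systems. Baldoni, Giordano and Martelli~\cite{BGM} showed that undecidability occurs already for context-free rules; see also Demri~\cite{Dem}. Those reductions put an entire grammar into the axioms, whereas ours has one fixed axiom and puts the grammar into the formula. Recently the bound of three rules in~\cite{MS} was lowered to two for the common descendant problem~\cite{Two}. We know of no earlier undecidable grammar logic with one rule, and of no earlier decidable strictly positive logic that has companions but no decidable one. On the other questions raised in~\cite{Bek}, Kikot et al.~\cite{KKTWZ} proved that the existence of a companion is undecidable, and Svyatlovskiy~\cite{Svy} proved that $\mathbf{K4}^+$ has no greatest companion.

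Some ideas in our proof come from formal language theory. Coding a letter by a list of possible stack moves goes back to Greibach's hardest context-free language~\cite{Gre}. Lemma~\ref{anc} is an elementary analogue of Pentus's conjoinability theorem for the Lambek calculus~\cite{Pen}. Its use for simulating a finite choice was suggested by Safiullin's construction of Lambek grammars with one type for each letter~\cite{Saf}.

\end{document}
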